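# LIMITS OF UNIFORM CONDITIONING FOR RITZ METHODS IN LINEAR-QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one Ritz method, with constraints imposed exactly, can be uniformly well-conditioned for an equi-bounded family of coercive linear-quadratic problems in a separable Hilbert space. It cannot, in general. For a Lipschitz arc of problems with condition number 1, the worst condition number on any trial space is at least the reciprocal of its approximation error for one fixed vector. For every family of $m$ problems a common stable method does exist. In the worst case, its best asymptotic condition number lies between the orders $m$ and $m^{3/2}$. Enlarging given trial spaces to stable ones multiplies their dimension, asymptotically and in the worst case, by exactly $2^m$.

**Key words.** Condition numbers, linear-quadratic optimization, Ritz method, angles between subspaces.

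**AMS subject classifications.** 49K40, 90C31, 49N10, 65J10.

## 1. Introduction

Let $E,F$ be real Hilbert spaces, with $E$ separable. The linear-quadratic problem $P=(A,S)$ with data $(b,p)$ is to minimize
$$x\mapsto \tfrac12\langle Ax,x\rangle-\langle p,x\rangle\quad\text{subject to}\quad Sx=b .$$
Its condition number measures the sensitivity of the minimizer to the data.

Zolezzi [12] proved that the condition number is comparable to the reciprocal of the distance to ill-conditioning, uniformly over equi-bounded classes of coercive problems. A related theorem for inequality constraints is in [13]. The application in [12] is the Ritz method: $P$ is restricted to a finite-dimensional trial space $V$, and the constraint becomes $S:V\to S(V)$. Theorem 15 there asserts that, for every orthonormal basis, the restriction $P_N$ to the first $N$ basis vectors satisfies $\operatorname{cond}P_N\le\operatorname{cond}P$. One basis would then serve a whole equi-bounded class.

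That inequality is false. The proof uses $S^*y$ for the adjoint of the restricted constraint, whereas the adjoint gives the projection of $S^*y$ on $V$. Indeed, particular trial spaces are known to be unstable for a single constraint. See [8] for the divergence on polynomial spaces, and [1] for the limit behavior of discrete inf-sup constants.

For a single problem the remedy is simple: unite orthonormal bases of $\ker S$ and of its orthogonal complement. What remains is the uniformity over classes that [12] aims at. How much of it survives when the trial spaces are chosen as well as possible?

The closest earlier work known to us is the enrichment of reduced bases for parametric saddle point problems [3, 10]. If the constraints $S_k$ are only tested against given multiplier spaces $M_k$, it suffices to add the spaces $S_k^*M_k$ to $V$. In the Ritz method the multiplier spaces $S_k(V)$ grow with $V$, so repairing one constraint may spoil the others.

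We obtain the following answers for coercive equi-bounded families.

- An infinite family may admit no uniformly well-conditioned Ritz method, even if it is a Lipschitz arc.
- Every family of $m$ problems admits one, with condition numbers $O(m^{3/2})$. For $m\ge3$, some families with condition number 1 force asymptotic condition numbers above $m/\pi$.
- Trial spaces of dimension $N$ can be enlarged to stable ones of dimension at most $2^m(N+O(1))$, where the $O(1)$ depends on the family. The factor $2^m$ is optimal, however large a bound on the condition numbers is tolerated.

We do not determine the exact order between $m$ and $m^{3/2}$.

Section 2 reduces conditioning to angles between subspaces. Section 3 contains the lower bounds. Section 4 shows how to repair one group of constraints with little harm to the rest, and section 5 deduces the upper bounds. Section 6 treats finite-dimensional problems and constructs an orthonormal basis that is stable for every $N$, with the weaker bound $O(m^4)$.

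## 2. Notations and basic notions

As in [12, theorem 12], we consider symmetric operators $A$ on $E$ and operators $S:E\to F$ such that
$$\alpha\|x\|^2\le\langle Ax,x\rangle\le\omega\|x\|^2,\qquad k_0\|y\|\le\|S^*y\|\le C\|y\| \tag{1}$$
for all $x,y$, with fixed positive constants. If $x(b,p)$ is the minimizer, then
$$\operatorname{cond}P=\limsup_{(b,p)\to0}\frac{\|x(b,p)\|}{\|b\|+\|p\|}.$$
The map $x(b,p)$ is linear, and $\operatorname{cond}P$ is the larger of the norms of $x(\cdot,0)$ and $x(0,\cdot)$ [12, lemma 3].

A problem $(B,T)$, with $B$ symmetric and nonnegative, is well-conditioned if and only if $T$ is onto and $B$ is coercive on $\ker T$ [12, theorem 2]. The other problems form the set $IC$. Distances between problems are measured by $\|A-B\|+\|S-T\|$.

We call $P$ *normalized* if $A$ and $SS^*$ are identities. Its condition number and its distance to $IC$ are then both 1.

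A *trial space* is a nonzero finite-dimensional subspace $V\subset E$. We write $P|V$ for the problem with the quadratic form restricted to $V$ and the constraint $S:V\to S(V)$. Its distance to $IC$ is taken among problems on these two spaces. A *Ritz sequence* is a sequence of trial spaces $V_N$ with $\operatorname{dist}(x,V_N)\to0$ for every $x\in E$.

For a closed subspace $K$, let $\Pi_K$ be the orthogonal projection on $K$. For a finite-dimensional $V$, let $\kappa(V,K)$ be the least $\kappa\ge1$ such that
$$\operatorname{dist}(x,V\cap K)\le\kappa\operatorname{dist}(x,K),\qquad x\in V.$$
This is the reciprocal sine of the Friedrichs angle between $V$ and $K$.

**LEMMA 1.** *Let $P$ satisfy (1), let $V$ be a trial space, and put $\kappa=\kappa(V,\ker S)$. Then*
$$\operatorname{cond}(P|V)\le\max\Big\{\frac1\alpha,\sqrt{\frac\omega\alpha}\,\frac\kappa{k_0}\Big\},\qquad \operatorname{dist}(P|V,IC)\ge\min\Big\{\alpha,\frac{k_0}\kappa\Big\}. \tag{2}$$
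*If $P$ is normalized, then $\operatorname{cond}(P|V)=\kappa$ and $\operatorname{dist}(P|V,IC)=1/\kappa$.*

*Proof.* By (1), $\|Sx\|\ge k_0\operatorname{dist}(x,\ker S)$. Hence every $b\in S(V)$ has a preimage in $V$ of norm at most $\kappa\|b\|/k_0$. Comparing the restricted minimizer with this preimage gives
$$\alpha\|x(b,0)\|^2\le\omega\kappa^2\|b\|^2/k_0^2.$$
Coercivity gives $\|x(0,p)\|\le\|p\|/\alpha$. Perturbations of size less than $\min\{\alpha,k_0/\kappa\}$ preserve coercivity and surjectivity. This proves (2).

In the normalized case $\|Sx\|=\operatorname{dist}(x,\ker S)$. If $S(V)\neq0$, the least singular value of $S:V\to S(V)$ is therefore $1/\kappa$, and $x(b,0)$ is the preimage of least norm. Both equalities follow. If $S(V)=0$, all three quantities equal 1. ∎

By lemma 1, each lower bound below on a condition number is also an upper bound on a distance to ill-conditioning.

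**LEMMA 2.** *Let $L\subset V$ be a subspace on which $\operatorname{dist}(x,K)\le\delta\|x\|$. If $\kappa(V,K)\le\kappa$ and $\kappa\delta<1$, then*
$$\|\Pi_{V\cap K}x\|\ge\sqrt{1-\kappa^2\delta^2}\,\|x\|,\qquad x\in L.$$
*In particular $\dim L\le\dim(V\cap K)$.*

*Proof.* We have $\|x-\Pi_{V\cap K}x\|\le\kappa\delta\|x\|$. Apply Pythagoras' theorem. ∎

## 3. Lower bounds

In infinite dimensions a subspace can be moved continuously onto a proper subspace of itself; see [2] for the lengths of paths of subspaces. We combine such a path with a dimension count, in the spirit of Halmos' proof that the unilateral shift is not quasitriangular [6].

Let $e_0,e_1,\dots$ be an orthonormal basis of $E$. For $i\ge0$ and $0\le t\le\pi/2$ put
$$f_i(t)=\cos t\;e_{2i}+\sin t\;e_{2i+1},\qquad g_i(t)=\sin t\;e_{2i}-\cos t\;e_{2i+1}.$$
For $\pi/2\le t\le\pi$ put $g_0(t)=e_0$ and
$$f_i(t)=\sin t\;e_{2i+1}-\cos t\;e_{2i+2},\qquad g_{i+1}(t)=\cos t\;e_{2i+1}+\sin t\;e_{2i+2}.$$
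The definitions agree at $\pi/2$. For each $t$, the $f_i(t)$ and $g_i(t)$ together form an orthonormal basis.

Define $S(t):E\to\ell^2$ by $S(t)x=(\langle x,g_i(t)\rangle)_i$, and let $P(t)$ be the normalized problem with this constraint. The map $t\mapsto S(t)$ is 1-Lipschitz. The kernel $K(t)$ of $S(t)$ is the closed span of the $f_i(t)$, so that
$$K(0)=K(\pi)\oplus\mathbb Re_0,\qquad e_0\perp K(t)\ \text{ for }t\ge\pi/2. \tag{3}$$
If $\sum a_i^2=1$, the curve $\sum a_if_i(t)$ has unit speed on the unit sphere. Hence
$$\operatorname{dist}(x,K(t))\le\sin|t-s|\;\|x\|\qquad(x\in K(s),\ |t-s|\le\pi/2). \tag{4}$$

**THEOREM 3.** *For every trial space $V$,*
$$\sup_{0\le t\le\pi}\operatorname{cond}(P(t)|V)\ge\frac1{\operatorname{dist}(e_0,V)},$$
*where $1/0=+\infty$. For each value of the distance in $(0,1/\sqrt2]$, some $V$ gives equality.*

*Proof.* Suppose the supremum $\kappa$ is finite. By (4) and lemmas 1 and 2, $\dim(V\cap K(t))$ is locally constant, hence constant. Then (3) gives
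$$V\cap K(0)=V\cap K(\pi).$$
Let $\eta=\operatorname{dist}(e_0,V)$, and take a unit vector $v\in V$ with $\langle v,e_0\rangle^2=1-\eta^2$. The number $s=\operatorname{dist}(v,K(0))$ is at most $\eta$, and
$$s^2+1-\eta^2=\operatorname{dist}(v,K(\pi))^2\le\operatorname{dist}(v,V\cap K(0))^2\le\kappa^2s^2 .$$
Thus $1-\eta^2\le(\kappa^2-1)\eta^2$, that is, $\kappa\eta\ge1$.

For equality, let $V$ be spanned by $v=\sqrt{1-\eta^2}\,e_0+\eta e_3$. If $\eta^2\le1/2$, then for every $t$
$$\|\Pi_{K(t)}v\|^2\le(1-\eta^2)\cos^2t+\eta^2\sin^2t\le1-\eta^2.$$
Hence $\kappa(V,K(t))\le1/\eta$. ∎

So no Ritz sequence is uniformly well-conditioned on this arc. Finitely many of its points already force a loss.

**THEOREM 4.** *Let $m\ge3$ and $P_k=P(k\pi/m)$, $0\le k<m$. Every Ritz sequence satisfies*
$$\liminf_{N\to\infty}\ \max_k\operatorname{cond}(P_k|V_N)\ge\frac1{\sin(\pi/m)}>\frac m\pi .$$

*Proof.* Put $\delta=\sin(\pi/m)$, fix $1\le\kappa<1/\delta$, and let $c=\sqrt{1-\kappa^2\delta^2}$. Suppose that all $m$ condition numbers on $V$ are at most $\kappa$. We show that $\eta=\operatorname{dist}(e_0,V)$ has a positive lower bound depending only on $\kappa$ and $m$.

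Let $L_k=V\cap K(k\pi/m)$. Lemma 2, (4) and the inclusion $K(\pi)\subset K(0)$ give
$$\dim L_0\le\dim L_1\le\dots\le\dim L_{m-1}\le\dim L_0 .$$
Therefore $\Pi_{L_0}$ maps $L_{m-1}$ onto $L_0$, with inverse of norm at most $1/c$.

The vector $\Pi_Ve_0$ is within $\eta$ of $K(0)$. Hence some $w\in L_0$ satisfies $\|w-e_0\|\le\varepsilon$, where $\varepsilon=(1+\kappa)\eta$. Write $w=\Pi_{L_0}x$ with $x\in L_{m-1}$. By (3), $x\perp e_0$, so
$$\|w\|^2=\langle x,w\rangle=\langle x,w-e_0\rangle\le\varepsilon\|w\|/c .$$
It follows that $c(1-\varepsilon)\le\varepsilon$, that is, $\eta\ge c/((1+c)(1+\kappa))$. ∎

Next we bound from below the cost of stabilizing prescribed trial spaces.

**THEOREM 5.** *Let $E$ be infinite-dimensional and $m\ge1$. There are normalized problems $P_1,\dots,P_m$ and an orthonormal basis $(\varphi_i)$ with the following property. If trial spaces $V_N$ contain $\varphi_1,\dots,\varphi_N$ and $\sup_{k,N}\operatorname{cond}(P_k|V_N)<\infty$, then*
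$$\liminf_{N\to\infty}\frac{\dim V_N}N\ge2^m .$$

*Proof.* Write $E=H_0\oplus\dots\oplus H_m$ with orthogonal infinite-dimensional summands, and put $G_k=H_0\oplus\dots\oplus H_k$. Choose compact injective operators $T_k:G_{k-1}\to H_k$. Let $P_k$ be a normalized problem whose constraint has kernel
$$K_k=\{x+T_kx:x\in G_{k-1}\}.$$
Then $K_k\subset G_k$ and $K_k\cap G_{k-1}=0$. Moreover $\operatorname{dist}(x,K_k)\le\|T_kx\|$ on $G_{k-1}$.

Fix $\kappa$. By compactness there is $b$ such that each $T_k$ has norm at most $1/(2\kappa)$ on a subspace of codimension at most $b$.

Suppose that $\kappa(V,K_k)\le\kappa$ for all $k$, and put $a_k=\dim(V\cap G_k)$. Lemma 2 gives $\dim(V\cap K_k)\ge a_{k-1}-b$. The space $V\cap G_k$ contains the direct sum of $V\cap G_{k-1}$ and $V\cap K_k$. Hence $a_k-b\ge2(a_{k-1}-b)$, and
$$\dim V\ge2^m\big(\dim(V\cap H_0)-b\big). \tag{5}$$
Choose the basis so that $\varphi_i\in H_0$ whenever $i$ is not a square. Then $\dim(V_N\cap H_0)\ge N-\sqrt N$, and (5) concludes the proof. ∎

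## 4. Stabilization of a group of constraints

In this section $I\subset\{1,\dots,m\}$ is nonempty, and the $K_k$, $k\in I$, are infinite-dimensional closed subspaces of $E$. We write $\Pi_k$ and $Q_k$ for the orthogonal projections on $K_k$ and $K_k^\perp$, and set
$$h=\frac1{28m},\qquad M=\frac{\sqrt m}h=28\,m^{3/2}.$$

To stabilize a space $W$ for one kernel $K_z$, it suffices to add $Q_zW$. But the added vectors may create small angles with the other kernels. We avoid this by attaching to them vectors of $K_z$ that are orthogonal to everything constructed so far and are not too close to those kernels. Kernels that cannot be avoided in this way are stabilized together with $K_z$. This use of weakly null sequences is borrowed from Glimm's lemma and Voiculescu's theorem; see [4, chapter II].

A *test sequence* in $K_z$ is a weakly null sequence of unit vectors of $K_z$. Let $\|X\|_e$ be the distance of an operator $X$ from the compact operators. Recall that $\limsup\|X\xi_i\|\le\|X\|_e$ for every test sequence. Moreover, the largest value of this upper limit over test sequences in $K_z$ is $\|X\Pi_z\|_e$. Put
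$$d(k,l)=\|Q_l\Pi_k\|_e .$$
This function need not be symmetric. The identity $Q_z\Pi_k=Q_zQ_l\Pi_k+Q_z\Pi_l\Pi_k$ shows that $d(k,z)\le d(k,l)+d(l,z)$.

We call $k$ *near* $z$ if $d(z,k)\le1/8$ and $d(k,z)\le1/2$.

**LEMMA 6.** *Let $k$ be near $z$, and put $H=K_z^\perp$. Then $d(k,z)\le1/6$. Moreover, there are a finite-dimensional space $Z_k$ and a bounded projection $X_k$ onto $H$, with kernel $\tilde K_k$, such that for all $x$*
$$\|X_kx\|\le2\operatorname{dist}(x,\tilde K_k),\qquad \|Q_kx\|\ge\tfrac12\|X_kx\|-\|\Pi_{Z_k}x\|, \tag{6}$$
*and $\kappa(V,K_k)=\kappa(V,\tilde K_k)$ for every finite-dimensional $V\supset Z_k$. For $k=z$ we may take $X_z=Q_z$.*

*Proof.* Let $B=Q_z\Pi_k$. From $B-BB^*B=-Q_zQ_k\Pi_z\Pi_k$ we get
$$d(k,z)\le d(z,k)+d(k,z)^3\le\tfrac18+\tfrac14d(k,z),$$
so $d(k,z)\le1/6$. Since $\Pi_z-\Pi_k=\Pi_zQ_k-Q_z\Pi_k$, we have $\|\Pi_z-\Pi_k\|_e<1/2$.

The operator $(\Pi_z-\Pi_k)^2$ commutes with both projections. Its spectral subspace $Z_k$ for the interval $(1/4,1]$ is finite-dimensional and reduces both of them. Let $\tilde\Pi$ be the orthogonal projection that equals $\Pi_z$ on $Z_k$ and $\Pi_k$ on $Z_k^\perp$, and let $\tilde K_k$ be its range.

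We have $\|\tilde\Pi-\Pi_z\|\le1/2$. Thus $\tilde\Pi+Q_z$ is invertible, and $E=\tilde K_k+H$. Also $\operatorname{dist}(y,\tilde K_k)\ge\|y\|/2$ for $y\in H$. So the projection $X_k$ onto $H$ along $\tilde K_k$ exists and satisfies the first inequality in (6). The second follows from $\|(\tilde\Pi-\Pi_k)x\|\le\|\Pi_{Z_k}x\|$.

Finally, $V$, $K_k$ and $\tilde K_k$ all split along $Z_k\oplus Z_k^\perp$. Both values of $\kappa$ therefore equal $\kappa(V\cap Z_k^\perp,K_k\cap Z_k^\perp)$. ∎

From now on, $z\in I$ is an index that **maximizes**
$$\Phi(z)=\sum_{l\in I}d(z,l).$$
For $k\in I$ near $z$, let $X_k$ be given by lemma 6. For the other $k\in I$, put $X_k=Q_k$.

**LEMMA 7.** *There are a set $J\subset I$ of indices near $z$, an integer $q$ with $1\le q\le|J|$, and a test sequence $(\xi_i)$ in $K_z$ such that*
$$\lim\|X_k\xi_i\|^2<3qh^2\quad(k\in J),\qquad \lim\|X_k\xi_i\|^2\ge3(q+1)h^2\quad(k\in I\setminus J).$$

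*Proof.* Let $n\ge1$ be the number of indices near $z$. Every other index belongs to
$$I_1=\{k:d(z,k)>1/8\}\quad\text{or}\quad I_2=\{k:d(k,z)>1/2\}.$$
Let $\Sigma\subset\mathbb R^I$ consist of the vectors $(\lim\|Q_k\xi_i\|^2)_k$, taken over the test sequences in $K_z$ for which the limits exist.

The set $\Sigma$ is nonempty and convex. Indeed, given two test sequences, pass to a subsequence of the second so that $\langle\xi_i,\xi_i'\rangle\to0$ and $\langle Q_k\xi_i,\xi_i'\rangle\to0$ for all $k$. Then normalize $\sqrt t\,\xi_i+\sqrt{1-t}\,\xi_i'$.

Put $s=n/(5m)$. We claim that some $\sigma\in\Sigma$ has $\sigma_k>s^2$ for all $k\in I_2$. Otherwise, separation of convex sets gives a probability vector $\mu$ on $I_2$ such that $\sum\mu_k\sigma_k\le s^2$ for all $\sigma\in\Sigma$.

Given $l\in I$, choose $\sigma\in\Sigma$ with $\sigma_l=d(z,l)^2$. The inequality $\|Q_l\xi\|\le\|Q_l\Pi_k\xi\|+\|Q_k\xi\|$ yields $d(z,l)\le d(k,l)+\sqrt{\sigma_k}$. Averaging over $k$ and using concavity of the square root,
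$$\sum_k\mu_k\big(d(k,l)-d(z,l)\big)\ge-s .$$
If $l$ is near $z$, a better bound holds. For every $k\in I_2$,
$$d(k,l)-d(z,l)\ge d(k,z)-d(l,z)-d(z,l)\ge\tfrac12-\tfrac16-\tfrac18=\tfrac5{24}.$$
Summing over $l$ gives
$$\sum_k\mu_k\big(\Phi(k)-\Phi(z)\big)\ge\tfrac5{24}n-ms>0 .$$
This contradicts the choice of $z$ and proves the claim.

For each $k\in I_1$, some point of $\Sigma$ has $\sigma_k>1/64$. By convexity, one point has $\sigma_k\ge1/(64m)$ for all $k\in I_1$. Average it with the point given by the claim. We obtain a test sequence such that, for all $k$ not near $z$,
$$\lim\|X_k\xi_i\|^2\ge\min\Big\{\frac1{128m},\frac{n^2}{50m^2}\Big\}\ge\frac n{128m^2}\ge3(n+1)h^2 .$$
Pass to a subsequence so that the limits also exist for the near indices.

Consider the $n+1$ intervals $[3jh^2,3(j+1)h^2)$, $0\le j\le n$. Only the $n$ near indices can have their limits in these intervals, and the limit for $z$ is 0. Let $q\ge1$ be the index of the first empty interval. Let $J$ consist of the indices whose limit is below $3qh^2$. The first $q$ intervals are occupied, so $|J|\ge q$. ∎

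Let $Z$ be the sum of the spaces $Z_k$ over the near indices, and put $\lambda=|J|/m$. Both $J$ and $Z$ depend only on the given kernels and on $m$.

**LEMMA 8.** *For every finite-dimensional $W\supset Z$ there is a subspace $U$, with $\dim U\le|J|\dim W$, such that*
$$\kappa(W+U,K_k)\le40\sqrt2\,M\qquad(k\in J), \tag{7}$$
*and such that, for $k\in I\setminus J$, $x\in W$ and $u\in U$,*
$$\|u\|\le26\sqrt\lambda\,M\|Q_ku\|, \tag{8}$$
$$\|Q_k(x+u)\|^2\ge\big(1-\tfrac\lambda2\big)\|Q_kx\|^2+\tfrac12\|Q_ku\|^2. \tag{9}$$

*Proof.* Put
$$Y=W+\sum_{k\in I}Q_kW,\qquad H=K_z^\perp,\qquad H_0=Q_zY,\qquad H_1=H\ominus H_0.$$
Then $H_1\perp Y$. We write $y=y_0+y_1$ for the corresponding decomposition of $y\in H$. Set
$$r=\sqrt{3q+1}\,h,\qquad\rho=\sqrt{r^2+h^2},\qquad r_0=\frac h8\sqrt{\frac qm}.$$
Note that $r_0<r\le2\sqrt q\,h<1$ and $\rho\le\sqrt{5q}\,h$.

*Step 1: construction.* There is an isometry $\Xi:H\to K_z\cap Y^\perp$ such that
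$$X_k\Xi H\subset H_1,\qquad\|X_k\Xi y\|^2\le(r^2-h^2)\|y\|^2\qquad(k\in J), \tag{10}$$
$$\|X_k\Xi y\|\ge\rho\|y\|\qquad(k\in I\setminus J). \tag{11}$$

To see this, note that a test sequence can be made orthogonal to any finite-dimensional space $Y'$ by corrections that tend to zero. One subtracts its projection on $\Pi_zY'$ and normalizes. By lemma 7 we can therefore choose unit vectors $\zeta_i\in K_z$ recursively so that:

- $\|X_k\zeta_i\|^2\le3qh^2$ for $k\in J$, and $\|X_k\zeta_i\|^2\ge(3q+2)h^2$ for $k\in I\setminus J$;
- $\zeta_i$ is orthogonal to $Y$, to all $X_k^*H_0$, and to all $\zeta_j$ and $X_k^*X_k\zeta_j$ with $j<i$.

Let $\Xi$ map an orthonormal basis of $H$ to these vectors. For each $k$ the vectors $X_k\zeta_i$ are pairwise orthogonal, so (10) and (11) hold.

Define $R:H\to E$ by
$$Ry=r_0y_0+ry_1+\Xi y .$$
The three terms are orthogonal, hence $\|R\|\le\sqrt2$.

*Step 2: indices in $J$.* Let $k\in J$ and $f\in H$. Since $X_k$ is the identity on $H$, the equation $X_kRy=f$ reads
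$$r_0y_0=f_0,\qquad ry_1+X_k\Xi(y_0+y_1)=f_1 .$$
It has a unique solution, because $\|X_k\Xi\|<r$.

If $f_1=0$, then (10) gives $r^2\|y_1\|^2\le(r^2-h^2)\|y\|^2$. Therefore
$$\|y\|\le\frac rh\|y_0\|=\frac r{hr_0}\|f\|\le16M\|f\|.$$
If $f_0=0$, then
$$\|y\|\le\frac{\|f\|}{r-\sqrt{r^2-h^2}}\le\frac{2r}{h^2}\|f\|\le4M\|f\|.$$
Thus $\|(X_kR)^{-1}\|\le20M$.

The operator $\Lambda_k=R(X_kR)^{-1}X_k$ is the projection onto $R(H)$ along $\tilde K_k$. By (6),
$$\|\Lambda_kv\|\le40\sqrt2\,M\operatorname{dist}(v,\tilde K_k).$$
Put $U=\sum_{k\in J}\Lambda_kW$, so that $\dim U\le|J|\dim W$. The projections $\Lambda_k$ have the same range, hence each maps $W+U$ into $U$. For $v\in W+U$ we then have $v-\Lambda_kv\in(W+U)\cap\tilde K_k$. Together with lemma 6, this proves (7).

*Step 3: indices outside $J$.* Let $k\in I\setminus J$ and $u=Ry$. Put $\Delta=\rho\|y\|-r\|y_1\|$. The Cauchy–Schwarz inequality gives $h\|y_0\|+r\|y_1\|\le\rho\|y\|$, so $\Delta\ge h\|y_0\|$. Also $\Delta\ge(\rho-r)\|y\|\ge h^2\|y\|/(2\rho)$. Hence
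$$r_0\|y_0\|\le\frac{\sqrt\lambda}8\,\Delta,\qquad\|y\|\le\frac{2\sqrt{5q}}h\,\Delta . \tag{12}$$

The restriction of $X_k$ to $H$ is a contraction. By (11) and (12),
$$\|X_ku\|\ge\Delta-r_0\|y_0\|\ge\tfrac78\Delta .$$
Moreover $u-r_0y_0\perp Y$, and $Y\supset Z$. If $k$ is near $z$, then (6) gives $\|Q_ku\|\ge\frac7{16}\Delta-\frac18\Delta$. If not, then $Q_k=X_k$. In both cases
$$\|Q_ku\|\ge\Delta/4.$$
With (12) and $\|R\|\le\sqrt2$, this gives (8), since $8\sqrt{10}<26$ and $\sqrt q/h\le\sqrt\lambda M$.

For $x\in W$ we have $Q_kx\in Y$. Therefore
$$2|\langle Q_kx,Q_ku\rangle|=2r_0|\langle Q_kx,y_0\rangle|\le\sqrt\lambda\,\|Q_kx\|\|Q_ku\|\le\tfrac\lambda2\|Q_kx\|^2+\tfrac12\|Q_ku\|^2 .$$
This proves (9). ∎

## 5. Uniform conditioning of finite families

We now apply lemma 8 to one group after another. The losses in (9) stay bounded, because the numbers $\lambda$ sum to at most 1.

**THEOREM 9.** *Let $K_1,\dots,K_m$ be closed subspaces of $E$. There is an integer $n_0$, depending on these subspaces, such that every finite-dimensional $W\subset E$ is contained in a subspace $V$ with*
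$$\dim V\le2^m(\dim W+n_0),\qquad\max_k\kappa(V,K_k)\le4000\,m^{3/2}.$$

*Proof.* Let $I$ be the set of indices of the infinite-dimensional $K_k$. Section 4 gives a nonempty group $J\subset I$. Remove it from $I$ and repeat until no index is left.

Number the groups $J_1,\dots,J_p$ in the *reverse* order of their removal. Thus $J_i$ was selected from $J_1\cup\dots\cup J_i$. Put $\lambda_i=|J_i|/m$.

Let $Z^*$ be the sum of the corresponding spaces $Z$ and of all the finite-dimensional $K_k$, and put $n_0=\dim Z^*$. Start with $W_0=W+Z^*$. Define $W_i=W_{i-1}+U_i$, where $U_i$ is given by lemma 8 for the space $W_{i-1}$ and the group $J_i$. Put $V=W_p$. Then
$$\dim V\le\dim W_0\prod_i(1+|J_i|)\le2^m(\dim W+n_0).$$

If $K_k$ is finite-dimensional, then $K_k\subset V$ and $\kappa(V,K_k)=1$. Otherwise $k\in J_j$ for some $j$. Write $v\in V$ as
$$v=x+\sum_{i>j}u_i,\qquad x\in W_j,\quad u_i\in U_i .$$
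Estimates (8) and (9) apply to $k$ at every stage $i>j$. Since $\prod(1-\lambda_i/2)\ge1/2$, repeated use of (9) gives
$$\|Q_kv\|^2\ge\tfrac12\|Q_kx\|^2+\tfrac14\sum_{i>j}\|Q_ku_i\|^2 .$$
By (7), (8) and the Cauchy–Schwarz inequality,
$$\operatorname{dist}(v,V\cap K_k)\le40\sqrt2\,M\|Q_kx\|+26M\sum_{i>j}\sqrt{\lambda_i}\,\|Q_ku_i\|\le(80+52)M\|Q_kv\| .$$
Finally, $132M=3696\,m^{3/2}$. ∎

**COROLLARY 10.** *Let $P_1,\dots,P_m$ satisfy (1), and let $(\varphi_i)$ be an orthonormal basis of an infinite-dimensional $E$. There are an integer $n_0$, depending on the problems, and a Ritz sequence such that*
$$\varphi_1,\dots,\varphi_N\in V_N,\qquad\dim V_N\le2^m(N+n_0),$$
*and every $P_k|V_N$ satisfies (2) with $\kappa=4000\,m^{3/2}$.*

*Proof.* Apply theorem 9 to the kernels and to the span of $\varphi_1,\dots,\varphi_N$. Then use lemma 1. ∎

By theorem 5, the factor $2^m$ cannot be lowered, even if $\kappa$ may depend arbitrarily on the problems. By theorem 4, the exponent $3/2$ cannot be lowered below 1, even if the dimensions are unrestricted. By theorem 3, finiteness of the family cannot be weakened to compactness.

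## 6. The finite-dimensional setting and Ritz bases

We need an auxiliary lemma. Its proof is the maximization argument of Ortega-Moreno [9] and Zhao [11] for the zone theorem of Jiang and Polyanskii [7], with determinants in place of linear forms.

It uses the following fact, which goes back to M. Riesz; see [5, lemma 2.1]. A nonzero real trigonometric polynomial of degree at most $m$ has no zero at distance less than $\pi/(2m)$ from a point of maximum modulus.

**LEMMA 11.** *Let $L_1,\dots,L_m$ be subspaces of a Euclidean space $G$, of codimensions $c_k$. There is an orthonormal basis $(b_i)$ of $G$ such that the spaces $D_k=\operatorname{span}\{b_1,\dots,b_{c_k}\}$ satisfy*
$$\|x\|\le m\operatorname{dist}(x,L_k),\qquad x\in D_k .$$
*In particular, $D_k$ is a complement of $L_k$.*

*Proof.* Choose $T_k:G\to\mathbb R^{c_k}$ with kernel $L_k$. Among orthonormal bases, maximize the modulus of
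$$f(b)=\prod_k\det(T_kb_1,\dots,T_kb_{c_k}).$$
The maximum is positive, as one sees by orthonormalizing a generic basis. So $D_k\cap L_k=0$.

Suppose that a nonzero $x\in D_k$ makes an angle $\theta<\pi/(2m)$ with $L_k$. Let $O_t$ be the rotation by $t$ in the plane of $x$ and $\Pi_{L_k}x$, oriented so that $O_\theta x\in L_k$. In an orthonormal basis adapted to this plane, every minor of $O_t$ is $0$, $\pm1$, $\pm\cos t$ or $\pm\sin t$.

Hence $f(O_tb)$ is a trigonometric polynomial of degree at most $m$. It has maximum modulus at 0 and vanishes at $\theta$, which is impossible. The conclusion follows from $\sin(\pi/(2m))\ge1/m$. ∎

In finite dimensions the additive term $n_0$ is unnecessary.

**THEOREM 12.** *Let $K_1,\dots,K_m$ and $W$ be subspaces of a finite-dimensional $E$. There is $V\supset W$ with $\dim V\le2^m\dim W$ and $\max_k\kappa(V,K_k)\le m$. The factor $2^m$ is optimal.*

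*Proof.* Apply lemma 11 to the $K_k$, numbered so that $D_1\supset\dots\supset D_m$. Let $\Lambda_k$ be the projection onto $D_k$ along $K_k$. Put
$$W_0=W,\qquad W_k=W_{k-1}+\Lambda_kW_{k-1},\qquad V=W_m.$$
Each step at most doubles the dimension. Since $V=W_{k-1}+(V\cap D_k)$, we have $\Lambda_kV\subset V$. For $v\in V$ it follows that
$$\operatorname{dist}(v,V\cap K_k)\le\|\Lambda_kv\|\le m\operatorname{dist}(v,K_k).$$

For optimality, repeat the proof of theorem 5 with $W=H_0$, with $\dim H_k=2^{k-1}\dim W$ for $k\ge1$, and with injective $T_k$ of norm at most $1/(2m)$. Then (5) holds with $b=0$. ∎

The Ritz method of [12] adds one basis vector at a time. We conclude with a version of [12, theorem 15] that is valid for finite families.

**THEOREM 13.** *Let $E$ be infinite-dimensional, and let $P_1,\dots,P_m$ satisfy (1). There is an orthonormal basis $(\varphi_i)$ such that, with $E_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$, the problems $P_k|E_N$ satisfy (2) with $\kappa=5\cdot10^7m^4$ for all $k$ and $N$.*

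*Proof.* Let $K_k$ be the kernels, and put $\Gamma=4000\,m^{3/2}$. Repeated use of theorem 9 gives finite-dimensional spaces $0=V_0\subset V_1\subset\cdots$, with dense union, such that $\kappa(V_n,K_k)\le\Gamma$. It remains to fill the gap between two consecutive spaces $V\subset V'$.

Apply lemma 11 to $G=V'\ominus V$ and $L_k=\Pi_G(V'\cap K_k)$. Let $V''=V+\operatorname{span}\{b_1,\dots,b_i\}$. Fix $k$ and $x\in V''$, and put $\delta=\operatorname{dist}(x,K_k)$. Then
$$\operatorname{dist}(\Pi_Gx,L_k)\le\operatorname{dist}(x,V'\cap K_k)\le\Gamma\delta .$$
So the component $g$ of $\Pi_Gx$ in $D_k$ along $L_k$ satisfies $\|g\|\le m\Gamma\delta$.

We have $g\in V''$. Indeed, if $i\ge c_k$ then $D_k\subset V''$, and if $i<c_k$ then $g=\Pi_Gx$.

Since $\Pi_G(x-g)\in L_k$, we can write $x-g=v+l$ with $v\in V$ and $l\in V'\cap K_k$. Then $l=x-g-v\in V''$, and $\operatorname{dist}(v,K_k)\le\delta+\|g\|$. Hence
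$$\operatorname{dist}(x,V''\cap K_k)\le\|g\|+\operatorname{dist}(v,V\cap K_k)\le\|g\|+\Gamma(\delta+\|g\|)\le3m\Gamma^2\delta .$$
Concatenating the bases $(b_i)$ of the successive gaps gives $(\varphi_i)$. Since $3m\Gamma^2\le5\cdot10^7m^4$, lemma 1 concludes the proof. ∎
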